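# Isolated contact times under weak complementarity for a class of non-linear parabolic boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the times at which state constraints are active in boundary control of the heat equation, in any space dimension, with a non-linear boundary condition and a non-convex objective. The constraints bound point values or weighted means of the state away from the boundary. We assume analytic non-linearities, no active control bounds, a continuous control satisfying the strengthened Legendre condition, and non-degeneracy conditions at the boundary points nearest to the weights. We prove that a boundary arc can begin or end, or touch points can accumulate, before the final time only where the multiplier vanishes to infinite order. Hence, under a weak form of strict complementarity, an initially inactive constraint is active at only finitely many times in each interval $[0,T']$, $T'<T$. The proof reduces the optimality system to a scalar equation of infinite order, which is factorized into variation diminishing operators.

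**Key words.** Boundary control, non-linear parabolic equation, state constraint, boundary arc, chattering, total positivity

**AMS subject classifications.** 49K20, 49N60, 35K60, 35S05

## 1. Introduction.

This paper deals with optimal control problems for the heat equation with a non-linear boundary condition and state constraints $\int_\Omega\Phi_iw(t)\,dx\le c_i(t)$. GOLDBERG and TRÖLTZSCH [11] carried the second order theory of ordinary differential equations over to this class. In their optimality system each constraint contributes a measure in time, whose structure is left undetermined. The same is true of recent sufficient conditions such as those of CASAS, MATEOS and RÖSCH [6].

For ordinary differential equations this structure is the subject of junction theory, see JACOBSON, LELE and SPEYER [14]. Constraints of low order are typically active on intervals, the boundary arcs. ROBBINS [16] showed that a third order constraint may reach its arc through infinitely many touch points. The no-gap conditions of BONNANS and HERMANT [3] assume finitely many junctions. Parabolic problems with first order constraints were treated by BONNANS and JAISSON [4] and, under a finite arc hypothesis, by ARONNA, BONNANS and KRÖNER [2].

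If the control acts on the boundary and $\Phi_i$ is supported in the interior, the constraint has infinite order and these results do not apply. Analyticity in time settles the corresponding question for switching points before the final time (TRÖLTZSCH and WACHSMUTH [18]; see CHRISTOF [8] for accumulation at the final time). It is not available here, since the multiplier destroys analyticity at the contact times.

Our main result, Theorem 6.3, excludes both boundary arcs and the phenomenon of Robbins before the final time, unless the multiplier vanishes to infinite order at the junction. It holds for every stationary point satisfying (A1)–(A4) below. No convexity, symmetry or second order sufficient condition is required. We do not treat active control bounds. Nor do we know whether the exceptional case can occur for constant bounds $c_i$ in a general domain; section 7 excludes it for a radial class.

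In several space dimensions the optimality system has no Sturm property. The central step is to recover one. Sections 3 and 4 reduce the system to a scalar equation, and section 5 shows that its solution operator diminishes sign changes, up to a regular error. In section 6 the solution is compared with a rapidly oscillating one whose frequency varies in time. This produces too many sign changes.

We use the parameter trick of ANGENENT [1], paralinearization in the sense of BONY [5], a convolution estimate in the spirit of CHOVER, NEY and WAINGER [7], Schoenberg's variation diminishing kernels [12], and Szegő quadrature [15].

We use the following *notation*. We put $\hat v(\xi)=\int e^{-it\xi}v\,dt$, $D=-i\partial_t$ and $\langle\xi\rangle=1+|\xi|$. A *cutoff* is a compactly supported function $0\le\zeta\le1$ of Gevrey class $3/2$, so that $|\hat\zeta|\le Ce^{-c|\xi|^{2/3}}$. A symbol is *classical* if it has termwise differentiable expansions in decreasing integer powers of $|\xi|^{1/2}$ as $\xi\to\pm\infty$. We use the pseudodifferential calculus of [13, section 18.1], also for operator valued symbols. The sign $\equiv$ means equality modulo $C^\infty$ near the point considered. The number of sign changes of a function or measure $v$ on $J$ is $S(v;J)$.

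## 2. Formulation of the control problem.

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$. We minimize
$$\int_\Omega\varphi(x,w(T))\,dx+\int_0^T\!\!\int_\Omega\psi(t,x,w)\,dx\,dt+\int_0^T\!\!\int_\Gamma\chi(t,x,w,u)\,dS\,dt$$
over bounded controls $u$, subject to
$$w_t=(\Delta-1)w,\qquad \partial_nw=b(t,x,w,u),\qquad w(0)=w_0,\tag{2.1}$$
$$s_i(t):=c_i(t)-\langle\Phi_i,w(t)\rangle\ge0\quad\text{on }[0,T],\qquad i=1,\dots,k.\tag{2.2}$$
Control bounds may be added as long as they are inactive. Put $H=\chi+pb$.

DEFINITION 1. A *stationary point* consists of a continuous mild solution $w$ of (2.1)–(2.2), its control $u$, finite measures $\mu_i\ge0$ supported in $\{s_i=0\}$, and a mild solution $p$, with continuous trace on $[0,T]\times\Gamma$, of
$$-p_t=(\Delta-1)p+\psi_w+\sum_i\Phi_i\mu_i,\qquad \partial_np=H_w,\qquad p(T)=\varphi_w,$$
such that $H_u=0$.

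This is the multiplier rule of [11] for inactive control bounds. We assume the following.

**(A1)** $\varphi$ is $C^1$ and $w_0\in C(\overline\Omega)$. The functions $\psi,\chi,b$ are $C^\infty$. Near each point with $0<t<T$ they have $C^\infty$ extensions which are holomorphic in $(t,w,u)$. The $c_i\in C[0,T]$ are of Gevrey class $3/2$ in $(0,T)$, for instance constant, and $s_i(0)>0$.

**(A2)** Each $\Phi_i$ is either a Dirac measure at a point of $\Omega$, up to sign, or a bounded function vanishing outside a smooth convex domain $\Omega_i\Subset\Omega$. In the second case it equals, in $\Omega_i$ near $\partial\Omega_i$, a non-negative power of $\operatorname{dist}(x,\partial\Omega_i)$ times a smooth function without zeros. Put $\delta_i=\operatorname{dist}(\cdot,\operatorname{supp}\Phi_i)$ and $d_i=\min_\Gamma\delta_i$. The Hessian of $\delta_i|_\Gamma$ is positive definite at the *nearest points*, where this minimum is attained.

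**(A3)** On $(0,T)\times\Gamma$ the control is continuous and $H_{uu}>0$. At the nearest points $b_u\ne0$.

**(A4)** Two constraints which are active at the same time have equal $d_i$ and no common nearest point.

Assumption (A4) is void for $k=1$. Assumption (A3) is automatic if $b=u+b_1(t,x,w)$ and $\chi=\frac12(u-u_d)^2+\chi_1(t,x,w)$ with constant $u_d$.

DEFINITION 2. A smooth function is *flat* at $t$ if it vanishes there with all its derivatives. A measure $\mu\ge0$ is *flat* at $t$ if $\mu([t-\varepsilon,t+\varepsilon])=O(\varepsilon^j)$ for every $j$.

The kernel $\mathcal G$ of the Neumann semigroup generated by $\Delta-1$ is holomorphic for $\operatorname{Re}t>0$. In each smaller sector it satisfies (DAVIES [9, chapter 3])
$$|\mathcal G(t,x,y)|\le C|t|^{-n/2}e^{-c|t|-c|x-y|^2/|t|}.\tag{2.3}$$
In particular the $s_i$ are smooth on $(0,T)$. By Laplace transformation, the solution of $(1+\lambda-\Delta)z=g_1$, $\partial_nz=g_2$ satisfies
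$$\|z\|_\infty\le C\big(|\lambda|^{-1}\|g_1\|_\infty+|\lambda|^{-1/2}\|g_2\|_\infty\big),\qquad|\arg\lambda|\le3\pi/4.\tag{2.4}$$

## 3. Regularity in time.

Fix $d>0$ and a time $t^*$. Put $\tau=d/\sqrt2$ and $\Lambda(\xi)=e^{d\sqrt{1-i\xi}}$, so that $|\Lambda|\asymp e^{\tau\sqrt{|\xi|}}$. For a complex Banach space $Y$ let $\mathcal A_\tau(Y)$ consist of the germs at $t^*$ of functions $v:\mathbb R\to Y$ with
$$\|\hat v(\xi)\|\le C\langle\xi\rangle^Ce^{-\tau\sqrt{|\xi|}}.\tag{3.1}$$
This bound is preserved by differentiation and by multiplication with cutoffs.

LEMMA 3.1. *Let $E$ be smooth without zeros, with $E'/E$ classical of order $-1/2$. Suppose that $|\hat g(\eta)|\sup_\xi|E(\xi+\eta)/E(\xi)|$ decreases rapidly. Then $E(D)gE(D)^{-1}$ is a classical operator of order $0$ with symbol*
$$\sim\sum_j\frac1{j!}\,D^jg(t)\,\frac{E^{(j)}(\xi)}{E(\xi)}.\tag{3.2}$$

Proof: The symbol is $(2\pi)^{-1}\int e^{it\eta}\hat g(\eta)E(\xi+\eta)E(\xi)^{-1}d\eta$. The part $|\eta|>|\xi|^{1/4}$ decreases rapidly in $\xi$. In the other part we use Taylor's formula in $\eta$. Derivatives are treated alike. □

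Taking cutoffs for $g$, we see that $\Lambda v:=\Lambda(D)v$ is determined modulo $C^\infty$ near $t^*$ by the germ $v\in\mathcal A_\tau$. For analytic germs $\Lambda v\equiv0$.

LEMMA 3.2. *Let $v\in\mathcal A_\tau(Y)$, and let $F$ be a holomorphic map from a neighbourhood of $v(t^*)$ into a Banach space. Then $F(v)\in\mathcal A_\tau$ and $\Lambda F(v)\equiv\mathbf A\Lambda v$, where $\mathbf A$ has the symbol (3.2) with $E=\Lambda$ and $g=A:=F'(v)$.*

Proof: Assume $v(t^*)=0$ and $F(0)=0$. Write $F(v)=\sum F_j(v,\dots,v)$ with symmetric $F_j$ and $\|F_j\|\le C_0^j$. After multiplying $v$ by a narrow cutoff we have $C_0\int\|\hat v\|<1/2$. The function $\varpi(\eta)=|\eta|(L+|\eta|)^{-1/2}$ is subadditive. By dominated convergence we can fix $L$ with $C_0\int\|\hat v\|e^{3\tau\varpi/4}<1/2$.

The transform of $F_j(v,\dots,v)$ is an integral over $\eta_1+\dots+\eta_j=\xi$. It equals $j$ times the integral over the part where $|\eta_1|$ is largest. There, by concavity,
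$$\sqrt{|\xi|}\le\sqrt L+\sqrt{|\eta_1|}+\tfrac12\sum_{l\ge2}\varpi(\eta_l).$$
With $\eta'=\sum_{l\ge2}|\eta_l|$ this gives
$$\prod_l\|\hat v(\eta_l)\|\le C\langle\xi\rangle^Ce^{-\tau\sqrt{|\xi|}}\,\langle\eta'\rangle^Ce^{-\tau\varpi(\eta')/4}\prod_{l\ge2}\|\hat v(\eta_l)\|e^{3\tau\varpi(\eta_l)/4}.$$
Summation over $j$ proves (3.1) for $F(v)$. It also shows that the region $\eta'>|\xi|^{1/4}$ contributes $O(|\xi|^{-\infty}e^{-\tau\sqrt{|\xi|}})$. The same bound holds for the region $|\xi-\eta_1|\le|\xi|^{1/4}<\eta'$, because $\sqrt{|\eta_1|}=\sqrt{|\xi|}+o(1)$ there. Up to such errors,
$$\widehat{F(v)}(\xi)=\frac1{2\pi}\int_{|\eta|\le|\xi|^{1/4}}\hat A(\eta)\hat v(\xi-\eta)\,d\eta.$$
Now multiply by $\Lambda(\xi)$ and expand $\Lambda$ at $\xi-\eta$. □

Explicit dependence of $F$ on $t$ is covered by making $t$ a component of $v$.

LEMMA 3.3. *Let $\mathcal N$ be an operator valued kernel, holomorphic and $O(|t|^{-1/2})$ on bounded parts of two sectors around the real half axes. Let $V$ be continuous and satisfy $V=V_0+\mathcal N*\mathfrak f$ near $t^*$, with $V_0\in\mathcal A_\tau(Y)$. Suppose that $\mathfrak f$ is bounded, has compact support, and equals $F(t,V(t))$ near $t^*$ with $F$ holomorphic. Then $V\in\mathcal A_\tau(Y)$.*

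Proof: On a short compact interval $I$ around $t^*$ write $V=V_1+\mathcal N*(1_I\mathfrak f)$. Then $V_1-V_0$ is analytic in the interior of $I$. Choose a cutoff $\varrho$ supported in this interior with $\varrho(t^*)=1$, and put $T_\lambda t=t+\lambda\varrho(t)$. The function $V^\lambda=V\circ T_\lambda$ solves
$$V^\lambda(t)=V_1(T_\lambda t)+\int_I\mathcal N(T_\lambda t-T_\lambda r)\,F(T_\lambda r,V^\lambda(r))\,T_\lambda'(r)\,dr.$$
The integral is holomorphic in $(\lambda,V^\lambda)\in\mathbb C\times C(I;Y)$ near $(0,V)$. Its derivative in $V^\lambda$ has norm $O(|I|^{1/2})<1$. By the implicit function theorem, $V^\lambda$ is a holomorphic function of $(\lambda,V_1\circ T_\lambda)$.

Let $v$ satisfy (3.1) and equal $V_1$ near $\operatorname{supp}\varrho$. For a cutoff $\zeta$, the transform of $\lambda\mapsto\zeta(\lambda)v(T_\lambda t)$ is bounded by $\int\|\hat v(\eta)\|\,|\hat\zeta(\xi-\varrho(t)\eta)|\,d\eta$. This obeys (3.1) uniformly in $t$: use $\sqrt{|\xi|}\le\sqrt{\varrho|\eta|}+\sqrt{|\xi-\varrho\eta|}$ and distinguish $\varrho\le1/2$ from $\varrho>1/2$. Thus $\lambda\mapsto V_1\circ T_\lambda$ belongs to $\mathcal A_\tau(C(I;Y))$ at $\lambda=0$. Lemma 3.2 now applies to $V(t^*+\lambda)=V^\lambda(t^*)$. □

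## 4. Reduction to a scalar equation.

Fix a constraint which is active at $t^*\in(0,T)$ and drop its index. Let $k_\xi$ be the trace on $\Gamma$ of the solution of $(1+i\xi-\Delta)z=\Phi$, $\partial_nz=0$, and put $\kappa=\sqrt{1+i\xi}$.

Write $\xi=\varsigma h^{-4}$, with $h\downarrow0$ and $\varsigma$ in a complex neighbourhood of $1$. At each nearest point take boundary normal coordinates $(x',x_n)$, $x_n\ge0$. A family of functions on $\overline\Omega$ or $\Gamma$ is a *layer* if it is $O(h^\infty)$ away from the nearest points and has at each of them an expansion in the maximum norm
$$\sim\sum_{j\ge0}h^jz_j(x'/h,\,x_n/h^2).$$
Here the profiles $z_j(y',y_n)$ are Schwartz functions of parity $(-1)^j$ in $y'$. Everything is to be holomorphic and uniform in $\varsigma$, so that $h^{-4}\partial_\xi$ preserves layers. Multiplication by smooth functions also preserves them. By parity, the integral over $\Gamma$ of a product of two layers has an expansion $h^{n-1}\sum c_jh^{2j}$.

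LEMMA 4.1. *(i) If $g_1,g_2$ are layers, so is the solution of $(1\pm i\xi-\Delta)z=h^{-4}g_1$, $\partial_nz=h^{-2}g_2$.*

*(ii) For some real $\beta_0$, the family $\kappa^{-\beta_0}e^{d\kappa}k_\xi$ is a layer with non-zero leading profiles. Its $C^j(\Gamma)$ norms grow at most polynomially.*

Proof: (i) In the variables $y$,
$$h^4(1\pm i\xi-\Delta)\sim\pm i\varsigma-\partial_{y_n}^2+\sum_{j\ge1}h^j\mathcal D_j,\qquad h^2\partial_n=-\partial_{y_n}.$$
The $\mathcal D_j$ have polynomial coefficients, and the expansion is invariant under $(h,y')\mapsto(-h,-y')$. The Neumann problem for $\pm i\varsigma-\partial_{y_n}^2$ on $y_n>0$ is uniquely solvable in Schwartz functions. This determines the profiles recursively, and (2.4) bounds the remainders.

(ii) Let $k^0$ be the free space potential of $\Phi$. The fundamental solution has an expansion $\kappa^{(n-3)/2}|x|^{(1-n)/2}e^{-\kappa|x|}\sum c_j(\kappa|x|)^{-j}$. By (A2) and Laplace's method,
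$$k^0\sim\kappa^{\beta_0}e^{-\kappa\delta(x)}\sum_je_j(x)\kappa^{-j}$$
near $\Gamma$, with all derivatives, and $e_0\ne0$. Hence $\kappa^{-\beta_0}e^{d\kappa}k^0$ and $h^2$ times its normal derivative are layers on $\Gamma$. The leading profile of the former is $e_0\exp(-\sqrt{i\varsigma}\,\delta''[y',y']/2)$. Apply (i) to the correction with Neumann data $-\partial_nk^0$. Since $\partial_n\delta=1$ at the nearest points, the correction doubles the leading profile. Elliptic regularity gives the last assertion. □

Put $\beta=(n-1)/4-\beta_0$. Choose an integer $l_0\ge0$ and $\gamma>0$ with $2l_0+1-2\gamma=\beta$, and define
$$P(\xi)=(1+\xi^2)^{l_0}\prod_{j\ge0}(1+\xi^2/\lambda_j^2),\qquad\lambda_j=\pi^2(j+\gamma)^2/d^2.$$
With Euler's function $\Gamma_e$,
$$\prod_{j\ge0}\Big(1+\frac{z^2}{(j+\gamma)^2}\Big)=\frac{\Gamma_e(\gamma)^2}{\Gamma_e(\gamma+iz)\Gamma_e(\gamma-iz)}.\tag{4.1}$$
Stirling's formula therefore gives, in closed subsectors of $\operatorname{Re}\xi>0$,
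$$P(\xi)\sim C\xi^\beta e^{d\sqrt{2\xi}}\,(1+c_1\xi^{-1/2}+\cdots).\tag{4.2}$$
As for $\Lambda$, the operator $P(D)$ acts on $\mathcal A_{2\tau}$ modulo $C^\infty$.

THEOREM 4.2. *Under (A1)–(A4) we have $s\in\mathcal A_{2\tau}$ and*
$$P(D)s\equiv R\mu.\tag{4.3}$$
*Here $R$ is a real classical operator whose symbol is $\sim\sum_{j\ge0}r_j(t)\xi^{-j/2}$ as $\xi\to+\infty$, with $r_j\in\mathcal A_\tau$ and $r_0>0$.*

Proof: By (A3), the equation $H_u=0$ gives $u=\mathcal U(t,x,w,p)$ for $t$ near $t^*$, with $\mathcal U$ smooth and holomorphic in $(t,w,p)$. Put $V=(w,p|_\Gamma)\in C(\overline\Omega)\times C(\Gamma)$ and $F(t,V)=(b,\psi_w,H_w)$, with $\mathcal U$ inserted.

By (2.3), the mild form of the optimality system has the form required in Lemma 3.3. The kernel $\mathcal N$ produces $w$ for positive times and $p|_\Gamma$ for negative times. Up to analytic terms $V_0=(0,p_0|_\Gamma)$, where $p_0$ is generated by the multipliers of the constraints active at $t^*$. The contribution of $\mu$ to this trace has the transform $\bar k_\xi\hat\mu$. By Lemma 4.1 and (A4), $p_0|_\Gamma\in\mathcal A_\tau(C^j(\Gamma))$ for all $j$. Lemma 3.3 gives $V\in\mathcal A_\tau$, and then also $p-p_0\in\mathcal A_\tau(C(\overline\Omega))$.

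Regard the equations for $w$ and $p-p_0$ as elliptic Neumann problems with the time derivatives on the right. Schauder estimates and Lemma 3.2 show inductively that both functions belong to $\mathcal A_\tau(C^{j+1/2}(\overline\Omega))$ for all $j$. The same holds at all times near $t^*$. Thus $A=F_V(t,V)$ consists of multiplications by smooth functions, all of whose derivatives belong to $\mathcal A_\tau$.

Lemma 3.2 gives $\Lambda F\equiv\mathbf A\Lambda V$, hence
$$\Lambda V\equiv\Lambda V_0+\hat{\mathcal N}(D)\mathbf A\Lambda V.$$
By (2.4) and Cauchy's estimates, $\hat{\mathcal N}$ is a symbol of order $-1/2$. We can therefore solve for $\Lambda V$ by an asymptotic Neumann series.

Up to an analytic term, $\langle\Phi,w\rangle=\int_\Gamma k_D(\zeta b)\,dS$ with a cutoff $\zeta$ equal to $1$ near $t^*$. Hence $s\in\mathcal A_{2\tau}$. Since $P(D)c\equiv0$,
$$P(D)s\equiv-\int_\Gamma\Big(\frac{Pk}\Lambda\Big)(D)\Big[\mathbf A\sum_{j\ge0}\big(\hat{\mathcal N}(D)\mathbf A\big)^j\Lambda V_0\Big]_1dS,\tag{4.4}$$
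where $[\cdot]_1$ is the first component.

Expand the symbol in (4.4) by the composition formula. Apart from scalar factors, each term is the integral of a product of two layers, by Lemma 4.1. Each factor $\hat{\mathcal N}$ and each time derivative of $A$ brings at least one factor $h^2=\xi^{-1/2}$. For the other multipliers the two layers sit at different points, by (A4), so their contribution is smoothing. For $\mu$ we obtain, by (4.2), an expansion in integer powers of $\xi^{-1/2}$. Its coefficients are polynomials in derivatives of $A$ at the nearest points, so they belong to $\mathcal A_\tau$. Finally $b_u\mathcal U_p=-b_u^2/H_{uu}$, whence
$$r_0(t)=\lim_{\xi\to\infty}P(\xi)\int_\Gamma\frac{b_u^2}{H_{uu}}\,|k_\xi|^2\,dS>0.\qquad\square$$

## 5. Factorization and sign changes.

We recall Schoenberg's theorem [12]: if the $\lambda_j'$ are real and $\sum|\lambda_j'|^{-1}<\infty$, then $\prod(1+\partial_t/\lambda_j')^{-1}$ is convolution with a probability density and does not increase the number of sign changes. This applies to $P(D)^{-1}$ but not to $R$. We now absorb $R$ by inserting positive functions between the factors of $P$.

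A *subproduct* of $P$ is a product of some of its factors $1\pm i\xi/\lambda_j$.

LEMMA 5.1. *Let $R$ have the properties in Theorem 4.2 near each of finitely many points, and let $m\in\mathbb N$. There are increasing subproducts $E_0,\dots,E_q$ of $P$ and real $v_0,\dots,v_q\in C_c^\infty(\mathbb R)$ such that*
$$R_m=(E_qe^{v_q}E_q^{-1})\cdots(E_0e^{v_0}E_0^{-1}),\qquad E_l=E_l(D),$$
*and its inverse are classical of order $0$, and $R-R_m$ has order $-(m+1)/2$ near these points. Moreover $E_0=\prod_{j\ge1}(1+\xi^2/\tilde\lambda_j^2)$ with $\tilde\lambda_j\asymp j^2$.*

Proof: Take $q=m(m+1)$ and $(x_l,y_l)=\epsilon(1+l,1+l^{m+1})$, where $1/\epsilon$ is a large integer. Let $E_l$ contain $1+i\xi/\lambda_j$ for $j$ in the first $x_l/\epsilon$ residue classes modulo $1/\epsilon$, and $1-i\xi/\lambda_j$ for $j$ in the first $y_l/\epsilon$ classes. By (4.1), $E_l'/E_l$ is classical with leading term $z_l\xi^{-1/2}$, where
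$$z_l=\tfrac d2\big(x_le^{i\pi/4}+y_le^{-i\pi/4}\big).$$
Fix $\epsilon$ so small that $|E_l(\xi+\eta)/E_l(\xi)|\le Ce^{\tau\sqrt{|\eta|}/2}$. If $v_l$ has compact support and satisfies (3.1), then so does $e^{\pm v_l}-1$, by Lemma 3.2 and a partition of unity. So Lemma 3.1 applies.

In the symbol of $R_m$ every time derivative is accompanied by at least one factor $\xi^{-1/2}$. Agreement with $R$ up to the order $\xi^{-m/2}$ therefore means
$$\sum_lv_l=\log r_0,\qquad\frac{(-i)^j}{j!}\sum_lz_l^jv_l^{(j)}+\Pi_j=\frac{r_j}{r_0}\quad(1\le j\le m),\tag{5.1}$$
where $\Pi_j$ is a polynomial in derivatives of the $v_l$ of order less than $j$. Negative $\xi$ give the conjugate equations.

The map $(c_l)\mapsto(\sum_lc_lz_l^j)_{0\le j\le m}$ from $\mathbb R^{q+1}$ to $\mathbb R\times\mathbb C^m$ is onto. Otherwise a non-zero polynomial of degree at most $m$ in two real variables would vanish at all points $(l,l^{m+1})$. But its restriction to this curve is a non-zero polynomial in $l$ of degree at most $q$.

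Differentiate the $j$th equation $m-j$ times, $0\le j\le m$. A right inverse of the above map then gives an explicit system of ordinary differential equations of order $m$. At each given point choose $v,v',\dots,v^{(m-1)}$ successively so that the equations (5.1) and their lower derivatives hold there. The local solution satisfies (5.1). It belongs to $\mathcal A_\tau$ by Lemma 3.3, applied with the kernel $1_{t>0}$ and with the coefficients as further components of $V$. Multiplication by a cutoff completes the proof. □

Put $\mathcal K=P(D)^{-1}R_m$ and $E_{q+1}=P$. The equation $s=\mathcal K\nu$ is the chain
$$s^0=E_0^{-1}\nu,\qquad s^{l+1}=(E_{l+1}/E_l)^{-1}(e^{v_l}s^l),\qquad s=s^{q+1}.\tag{5.2}$$
In each link we can remove the factors one after another. The resulting *intermediate functions* are obtained from the output by differential operators. They are also convolutions of the input with an approximate identity. In particular, if an output vanishes on an open set, so does the input.

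For the first link the approximate identity is $K_j$, where $\hat K_j=\prod_{l>j}(1+\xi^2/\tilde\lambda_l^2)^{-1}$. For large $j$,
$$|K_j^{(l)}(t)|\le C_l\,j^{3(l+1)/2}e^{-j^{3/2}|t|},\qquad K_j(t)\ge cj^{3/2}\quad\text{for }|t|\le cj^{-3/2}.\tag{5.3}$$
Indeed, $|\hat K_j(\xi\pm ij^{3/2})|\le C\hat K_j(\xi)\le C(1+c\xi^2j^{-4})^{-j}$ gives the first bound. The second follows from the first, since $K_j$ is even and unimodal with mass one.

LEMMA 5.2. *Let $s=\mathcal K\nu$ be flat at $t^*$, where $\nu$ is a distribution with compact support. Suppose that $\nu=\mu-f$ near $t^*$, with $\mu\ge0$ and $f$ continuous. Then:*

*(i) $|K_j*\nu(t)|\le Cj^C(Cj|t-t^*|)^j$ for large $j$.*

*(ii) If $f=O(|t-t^*|^r)$, $r\ge0$, then $\mu([t^*-\varepsilon,t^*+\varepsilon])=O(\varepsilon^{r+1})$.*

*(iii) $s1_{t<t^*}=\mathcal K(\nu1_{t<t^*})$.*

Proof: For smooth inputs the intermediate functions converge with all derivatives. Hence all $s^l$ and all $K_j*\nu$ are flat at $t^*$. The derivative of the kernel $\frac\lambda2e^{-\lambda|t|}$ has $L_1$ norm $\lambda$, so
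$$\|(K_j*\nu)^{(j)}\|_\infty\le(Cj^2)^j\|K_{2j}*\nu\|_\infty.$$
Taylor's formula gives (i). Assertion (ii) follows from $K_j*\nu(t^*)=0$ and (5.3).

By flatness, multiplication with $1_{t<t^*}$ commutes with the differential operators which produce the intermediate functions. We pass to the limit in each link. In the first link this is allowed because $\nu$ has no atom at $t^*$, by (ii). This proves (iii). □

LEMMA 5.3. *Let $s=\mathcal K\nu$, where $\nu$ has compact support and is a real measure near the compact interval $J$. Suppose that no $s^l$ vanishes at an end point of $J$, and that near the end points $\nu$ is continuous without zeros. There is a constant $C_1$ with the following property. Let $\sigma_N=\nu-\nu_N-e_N$, where the $\nu_N$ are uniformly bounded real measures on a fixed compact subset of the interior of $J$, $\nu_N\to0$ weakly, and the real functions $e_N$ tend to zero uniformly. Then for large $N$*
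$$S(\mathcal K\sigma_N;J)\le S(\sigma_N;J)+C_1.$$

Proof: In each link the intermediate functions of $\nu$ have non-zero limits at the end points. So from some index $j_1$ on, depending only on $\nu$, $J$ and $\mathcal K$, their end values have fixed signs and stay away from zero. The end values for $\sigma_N$ converge to those for $\nu$ uniformly in the index; for the first link use (5.3). They therefore have the same signs for large $N$.

Removing the first $j_1$ factors of a link loses at most $2j_1$ sign changes, by Rolle's theorem. After that, choose a chain of points of alternating sign which includes the end points and realizes the count (any prescribed finite count, if it is infinite). Move each inner point in turn to an extremum of its sign between its neighbours. At a positive maximum, applying $1+\partial_t/\lambda$ or $1-\partial_t^2/\lambda^2$ does not decrease the value. The corresponding statement holds at a negative minimum. Hence the alternation persists for all later indices, and the inner values stay away from zero.

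If the input is smooth, the alternation passes to it by uniform convergence. In the first link, the part of $\sigma_N$ outside a small neighbourhood of $J$ contributes $o(1)$ on $J$ as $j\to\infty$. Schoenberg's theorem applies to the remaining part. Summing over the finitely many links proves the lemma. □

## 6. Unique continuation and the contact set.

LEMMA 6.1. *There is a smooth function $\rho$, vanishing for $y\le0$, with $|\rho|\le Ce^y$ and $1/P(\omega)=\int\rho(y)e^{-\omega y}dy$ for $\omega>1$. The function $\rho_\omega(y)=P(\omega)\rho(y)e^{-\omega y}$ has integral $1$ and first moment $a=P'(\omega)/P(\omega)\sim d/\sqrt{2\omega}$. For large $\omega$,*
$$|\rho_\omega(y)|\le C\min\big\{\omega^{3/4}e^{-\omega^{3/4}|y-a|},\ \omega^{3/2}|y|\big\}.\tag{6.1}$$

Proof: Formula (4.1) and Euler's reflection formula give $|P(\xi)|\ge c|\xi|^{-C}e^{d\operatorname{Re}\sqrt{2\xi}}$ for $\operatorname{Re}\xi\ge1$. So $\rho$ exists as an inverse Laplace transform. Together with (4.2) we obtain
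$$|\hat\rho_\omega(\eta)|=\frac{P(\omega)}{|P(\omega+i\eta)|}\le C\exp\big(-c\min\{\eta^2\omega^{-3/2},|\eta|^{1/2}\}\big).$$
Hence $|\rho_\omega|\le C\omega^{3/4}$ and $|\rho_\omega'|\le C\omega^{3/2}$. For $\tilde\omega=\omega\pm\omega^{3/4}$ we have $\rho_\omega=\rho_{\tilde\omega}\exp\big((\tilde\omega-\omega)(y-a)+O(1)\big)$. This gives (6.1). □

THEOREM 6.2. *Let $s\in\mathcal A_{2\tau}$ and $\mu$ satisfy (4.3), with $R$ as in Theorem 4.2. Suppose that $s\ge0$, $\mu\ge0$ and $\operatorname{supp}\mu\subset\{s=0\}$. If $s$ is flat at $t^*$ and $\mu$ is not, then $s=0$ near $t^*$.*

Proof: Suppose not. After a translation, and a reflection if necessary, $t^*=-1$ and $s$ does not vanish identically on any interval $(-1-\varepsilon,-1)$. Fix an integer $j_0$ such that $\mu([t^*-\varepsilon,t^*+\varepsilon])$ is not $O(\varepsilon^{j_0+1})$.

We shall choose a large even $m$, depending on $j_0$, then a large $M$, and finally let $N\to\infty$. A quantity is *negligible* if it is $O(N^{-m'})$, where $m'$ depends only on $m$ and $j_0$ and tends to infinity with $m$. Constants may depend on $m$ and $M$ unless the contrary is stated.

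*Step 1. An artificial boundary arc.* Cut $s$ off near $-1$ and add its mirror image near $+1$, where the mirrored equation (4.3) holds. Apply Lemma 5.1 at both points. Then $s=\mathcal K\nu$, where $\nu=R_m^{-1}P(D)s$ has compact support. Near $\pm1$ we have $\nu=\mu-f$ with $f\in C^{m/2-1}$. By Lemma 5.2(ii), $f$ vanishes at $\pm1$ to finite orders $0\le r_\pm<j_0$.

By Lemma 5.2(iii) we may replace $s$ and $\nu$ by zero on $[-1,1]$. Now $f$ is positive on the outer sides of $\pm1$. Otherwise (5.3) would give $K_j*\nu(\pm1)>0$ for large $j$.

Choose $1<t_1<t_2$ close to $1$, with $s>0$ for $t_1\le|t|\le t_2$. There $\nu=-f\ne0$, so no $s^l$ vanishes on a subinterval. We may thus assume that Lemma 5.3 applies to $J=[-t_2,t_2]$. Redefine $f$ on $(-1,1)$ so that
$$f=|t+1|^{r_-}|t-1|^{r_+}f_1,\qquad0<f_1\in C^{m/2-1-j_0}(J),$$
and put $\mu=f\,dt$ there. Then $\nu=\mu-f$ on $J$, and $\mu$ is supported in the compact set $X=\{t\in J:s(t)=0\}$. We have $[-1,1]\subset X\subset(-t_1,t_1)$.

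Put $\varepsilon=N^{-3/4}$. For large $N$,
$$\text{every interval of length }1/N\text{ in }|t|\le1+2\varepsilon\text{ meets }X.\tag{6.2}$$
Otherwise take $j=[N^{0.7}]$. At the midpoint of the interval, (5.3) gives $K_j*\nu\le-cN^{-j_0}$. This contradicts Lemma 5.2(i).

*Step 2. Transfer to the circle.* Let $\theta(t)=t_2^{-1}\int_0^te^{-Mr^2}dr$. We identify $J$ with an arc of the unit circle by $z=e^{i\theta(t)}$, also for complex $t$. Put $\omega=N\theta'(t)$, and let $a=a(t)\asymp N^{-1/2}$ be as in Lemma 6.1.

Choose a smooth $\varkappa>0$ with $\varkappa(x)\ge|x|$ and equality for $|x|\ge1$. Replacing $|t\pm1|$ by $\varepsilon\varkappa((t\pm1)/\varepsilon)$ in $f$ gives a function $\tilde f\ge f$. Extend it to a positive function on the circle, with the same smoothness and independently of $N$. Let $G$ be the outer function in the disc with $|G|=\tilde f$ on the circle and $G(0)>0$. By the maximum principle for $\log|G|$,
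$$|G(z)|\asymp\prod_\pm\big(|z-e^{i\theta(\pm1)}|+\varepsilon\big)^{r_\pm}.\tag{6.3}$$

Let $\ell$ be holomorphic in the upper half plane with $\operatorname{Re}\ell=\log\varkappa$ on $\mathbb R$ and $\ell'(x)=1/x+O(|x|^{-2})$. Then $\operatorname{Im}\ell$ has finite variation on $\mathbb R$. Above $J$,
$$\log G=\sum_\pm r_\pm\big(\log\varepsilon+\ell((t\mp1)/\varepsilon)\big)+\ell_0.\tag{6.4}$$
Here $\operatorname{Re}\ell_0$ is uniformly bounded by (6.3) and equals $\log f_1$ on $J$. So $\ell_0'$ and $\ell_0''$ are uniformly bounded above compact parts of the interior of $J$. At heights $\ge cN^{-1/2}$ it follows that
$$|G'|\le C\mathfrak m|G|,\qquad\mathfrak m(t)=\big(|t^2-1|+N^{-1/2}\big)^{-1}.$$

Fix cutoffs $\zeta_1,\zeta_2,\zeta_3$ supported in the interior of $J$. Let $\zeta_1=1$ near $[-t_1,t_1]$ and $\zeta_{l+1}=1$ near $\operatorname{supp}\zeta_l$.

*Step 3. A quadrature measure.* Let $W=\tilde f+e$, with $e$ real, continuous and $|e|\le N^{-m}$. Minimize the norm of $L_2(W\,d\theta/2\pi)$ over polynomials of degree less than $N$ with value $1$ at $0$. Let $Q$ be the minimizer divided by its norm. By Szegő's theory [17, chapter 1], $Q$ has no zeros in the closed disc, and $|Q|^{-2}$ has the same Fourier coefficients as $W$ of orders $|l|<N$.

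We claim that $Q-G^{-1/2}$ is uniformly negligible. Put $\pi_0=(G(0)/G)^{1/2}$. For every polynomial $\pi_1$ with $\pi_1(0)=1$,
$$\int|\pi_1|^2\tilde f\,\frac{d\theta}{2\pi}=G(0)+\int|\pi_1-\pi_0|^2\tilde f\,\frac{d\theta}{2\pi}.$$
Derivatives of $\log\tilde f$ of order $j\ge1$ are $O(N^{3j/4})$. By Privalov's theorem those of $\pi_0$ are $O(N^{C+4j/5})$ for $j\le m/2-j_0-2$, with $C$ depending only on $j_0$. So the Taylor polynomial of $\pi_0$ of degree $[N/2]$ has negligible error. Using it as a competitor proves the claim in $L_2$. Comparison of norms on polynomials of degree less than $N$ gives uniformity. We also see that the coefficients of $Q$ of order above $N/2$ are negligible.

The function $\Theta=z^N\bar Q/Q$ is a finite Blaschke product. Its increasing argument differs negligibly from
$$\phi_0=N\theta+\arg G.$$
For $\alpha\in[0,2\pi]$ put
$$\tilde\mu=|Q|^{-2}\sum_{j\in\mathbb Z}e^{-ij\alpha}\Theta^j.$$
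This is a positive measure carried by the finite set $\{\Theta=e^{i\alpha}\}$. The terms with $j\ge1$ add up to $e^{-i\alpha}z^NG_*$, where $G_*=Q^{-2}+e^{-i\alpha}\Theta G_*$ is holomorphic in the disc.

Hence the Fourier coefficients of $\tilde\mu-W$ vanish for $|l|<N$. In particular $\tilde\mu$ has bounded mass, and $G_*$ has bounded coefficients. The coefficients of $\Theta$ of order below $N/2$ are negligible. So for $N\le l\le4N/3$ the coefficients of $\tilde\mu-W$ differ negligibly from those of $e^{-i\alpha}z^NG$.

*Step 4. The phase of the response.* The operator $\mathcal R=\zeta_3R_m\zeta_2$ is classical on the circle. Its matrix in the basis $z^l$ decreases rapidly off the diagonal, and $z^{-l}\mathcal Rz^l\sim\sum\mathsf r_jl^{-j/2}$ as $l\to\infty$. Here $\mathsf r_0>0$ near $\operatorname{supp}\zeta_1$. Let $\mathsf r_j^\flat$ be the Fourier sum of $\mathsf r_j$ of order $[N^{1/4}]$. Then $\mathcal R(z^NG)$ differs negligibly from $z^N\tilde G$, where
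$$\tilde G=\mathsf r_0^\flat G+\sum_{j=1}^m\frac{\mathsf r_j^\flat}{\Gamma_e(j/2)}\int_0^\infty x^{j/2-1}e^{-Nx}G(e^{-x}z)\,dx.$$
At heights $y\asymp N^{-1/2}$ above a neighbourhood of $\operatorname{supp}\zeta_1$, step 2 gives
$$\tilde G/G=\mathsf r_0(t)+O(N^{-1/2}),\qquad(\tilde G/G)'=\mathsf r_0'(t)+O(N^{-1/2}\mathfrak m).\tag{6.5}$$

Let $I_N=[c_1N^{-1/2},c_2N^{-1/2}]$ contain $[a/2,2a]$ for all $t\in J$. For $t\in\operatorname{supp}\zeta_1$ define
$$Y(t,y)=e^{iN(\theta(t+iy)-\theta(t)-iy\theta'(t))}\,\tilde G(t+iy),\qquad Z(t)=\int_{I_N}\rho_\omega(y)Y(t,y)\,dy.$$
By Cauchy's estimates, for $y\in I_N$,
$$|\partial_y^jY|\le CN^{j/2}|Y(t,a)|,\qquad|\partial_t\partial_y^jY|\le CN^{j/2}\mathfrak m\,|Y(t,a)|.$$
Expand $Y$ to first order at $y=a$. The linear term drops out up to $O(N^{-\infty})$, because $a$ is the first moment of $\rho_\omega$. For the remainder use $\int|\rho_\omega||y-a|^jdy\le CN^{-3j/4}$ and $\partial_t\rho_\omega=\omega'(a-y)\rho_\omega$. We obtain
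$$Z=Y(t,a)(1+v),\qquad v=O(N^{-1/2}),\qquad v'=O(N^{-1/4}+N^{-1/2}\mathfrak m).\tag{6.6}$$
Also $|Z|\ge cN^{-j_0}$, and differentiation under the integral gives $|Z^{(j)}|\le C_jN^{j/2}|Z|$.

Put $\phi_1=N\theta+\arg Z$. Both $\phi_0'$ and $\phi_1'$ equal $\omega(1+o(1))$. At $y=a$ the exponential in $Y$ has the argument $-\frac12N\theta''a^2+o(1)$. By (4.2) this tends to $\frac12Md^2t$ in $C^1$.

By (6.4), the variation of $\arg G(t+ia)-\arg G(t)$ is at most $C_2+o(1)$, where
$$C_2=(r_++r_-)\big(\pi+\operatorname{Var}_{\mathbb R}\operatorname{Im}\ell\big)$$
does not depend on $M$. Since $\int\mathfrak m\,dt=O(\log N)$, (6.5) and (6.6) yield
$$\int_{-t_1}^{t_1}\big|\phi_1'-\phi_0'-\tfrac12Md^2\big|\,dt\le C_2+o(1).\tag{6.7}$$

*Step 5. The comparison function.* With an even cutoff $\vartheta$ equal to $1$ near $0$, put
$$B=2(1-N^{-4})\,\frac{\zeta_1}{P(\omega)}\,\vartheta(N^{-2/3}D)(\zeta_1|Z|).$$
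For $|t|\le t_1$ we have $P(\omega)B=2(1-N^{-4})|Z|+O(N^{-\infty})$. The function $1/P(N\theta')$ is holomorphic and $O(e^{-c\sqrt N})$ in a fixed neighbourhood of $J$. So the transform of $\zeta_1/P(\omega)$ is $O(e^{-c\sqrt N-c|\xi|^{2/3}})$. The last factor of $B$ has spectrum in $|\xi|\le CN^{2/3}$. Therefore $P(D)B=O(N^{-\infty})$ in $H^2(\mathbb R)$.

Let $\Pi$ be the projection onto the Fourier modes $|l|\ge N-N^{1/4}$, and define
$$g=B+P(D)^{-1}\big[\zeta_3\,\Pi\mathcal R(\tilde\mu-W)\big].$$
Since $\tilde\mu-W$ has no modes $|l|<N$, both $\zeta_3(1-\Pi)\mathcal R(\tilde\mu-W)$ and $(1-\zeta_3^2)R_m\zeta_2(\tilde\mu-W)$ are $O(N^{-\infty})$ in $H^2(\mathbb R)$. Consequently
$$g=\mathcal K\big[\zeta_2(\tilde\mu-W)+\tilde e\big],\qquad\|\tilde e\|_{H^2}=O(N^{-\infty}),$$
uniformly in $e$ and $\alpha$.

The measure $\tilde\mu$ depends weakly continuously on $e$, and $\tilde e$ depends on $\tilde\mu-W$ through a smoothing operator. By Schauder's theorem the map $e\mapsto\zeta_3\tilde e$ has a fixed point in $\{|e|\le N^{-m}\}$. For this choice $s-g=\mathcal K\sigma$, where on $J$
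$$\sigma=\mu+(\tilde f-f)-\zeta_2\tilde\mu-(1-\zeta_2)(f+\tilde e).\tag{6.8}$$

It remains to evaluate $g$. Write $\Pi\mathcal R(\tilde\mu-W)=2\operatorname{Re}\Psi$, where $\Psi$ is a power series with bounded coefficients and only orders $l\ge N-N^{1/4}$. We claim that for $|t|\le t_1$ and $y_0=N^{-1/3}$,
$$P(D)^{-1}(\zeta_3\Psi)(t)=\int_0^{y_0}\rho(y)\Psi(t+iy)\,dy+O(e^{-cN^{2/3}}).\tag{6.9}$$

The cutoff $\zeta_3$ has a compactly supported extension $\tilde\zeta$ to $\mathbb C$, equal to $1$ near $[-t_1,t_1]$, with $|\bar\partial\tilde\zeta|\le Ce^{-c/y^2}$ (DYN'KIN [10]). Moreover $|\Psi(t+iy)|\le Cy^{-1}e^{-cNy}$. By the Cauchy–Pompeiu formula, the Cauchy integral of $\zeta_3\Psi$ equals $\tilde\zeta\Psi1_{y>0}+O(e^{-cN^{2/3}}\langle t\rangle^{-1})$. Thus the negative frequencies of $\zeta_3\Psi$ contribute only to the error in (6.9). For $\xi\ge0$,
$$\Big|\frac1{P(\xi)}-\int_0^{y_0}\rho(y)e^{-\xi y}dy\Big|\le Ce^{-\xi y_0}.$$
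The Cauchy integral is $O(e^{-cN^{2/3}})$ in $L_2$ on the line $y=y_0/2$. This proves (6.9).

By steps 3 and 4, the coefficients of $\Psi-e^{-i\alpha}z^N\tilde G$ are negligible up to the order $5N/4$ and bounded beyond it. So $z^{-N}\Psi-e^{-i\alpha}\tilde G$ is negligible for $y\in I_N$. For all $0<y\le y_0$ we have $|e^{\omega y}\Psi|\le C/y$. Multiply (6.9) by $P(\omega)\le e^{C\sqrt N}$ and use (6.1) outside $I_N$. For $m$ large this gives, uniformly in $\alpha$ and $|t|\le t_1$,
$$P(\omega)\,g=2|Z|\big(1-N^{-4}+\cos(\phi_1-\alpha)+o(N^{-4})\big).\tag{6.10}$$

*Step 6. Counting.* Put $\eta=2N^{-2}$. Let $n_1(\alpha)$ be the number of intervals
$$\alpha+\pi+2\pi j+[\eta,2\pi-\eta],\qquad j\in\mathbb Z,$$
which meet $\phi_1(X)$. By (6.10), $g>0$ where $\phi_1$ lies in one of these intervals, so $s-g<0$ at the corresponding points of $X$. Where $\phi_1\in\alpha+\pi+2\pi\mathbb Z$ we have $g<0$, so $s-g>0$. Hence $S(s-g;J)\ge2n_1(\alpha)$.

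Put $X'=X\cup[-1-\varepsilon,1+\varepsilon]$. Let $n_0(\alpha)$ be the number of intervals $\alpha+2\pi j+[-\eta,2\pi+\eta]$ which meet $\phi_0(X')$. By (6.8), $\sigma\le0$ outside $X'$, and $\sigma\ge0$ between consecutive atoms of $\tilde\mu$ in $[-t_1,t_1]$. Hence $S(\sigma;J)\le2n_0(\alpha)$.

For an increasing $C^1$ function $\phi$ let $L(\phi)$ be the Lebesgue measure of $\phi(X)+[0,2\pi]$. With a sum over the bounded gaps $I$ of $X$,
$$L(\phi)=2\pi+\int_X\phi'\,dt+\sum_I\min\Big\{2\pi,\int_I\phi'\,dt\Big\}.\tag{6.11}$$
By (6.2), $L(\phi_0)$ does not change if $X$ is replaced by $X'$. Replacing $2\pi$ by $2\pi\pm2\eta$ changes $L(\phi_j)=O(N)$ by $O(\eta N)=o(1)$. Thus $\int_0^{2\pi}n_j\,d\alpha=L(\phi_j)+o(1)$ for $j=0,1$. Since $[-1,1]\subset X$, (6.7) and (6.11) give
$$\int_0^{2\pi}(n_1-n_0)\,d\alpha\ge Md^2-C_2-o(1).$$
So for every large $N$ there is an $\alpha$ with
$$S(\mathcal K\sigma;J)-S(\sigma;J)\ge(Md^2-C_2-1)/\pi.$$
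Lemma 5.3, with $\nu_N=\zeta_2(\tilde\mu-W)$ and $e_N=\tilde e$, bounds the left side by $C_1$. Neither $C_1$ nor $C_2$ depends on $M$. For large $M$ this is a contradiction. □

Theorems 4.2 and 6.2 give the main result.

THEOREM 6.3. *Let a stationary point satisfy (A1)–(A4), and let the $i$th constraint be active at $t^*\in(0,T)$. Then at least one of the following holds:*

*(a) $t^*$ is a zero of $s_i$ of finite order, hence an isolated contact time;*

*(b) $s_i$ vanishes in a neighbourhood of $t^*$;*

*(c) both $s_i$ and $\mu_i$ are flat at $t^*$.*

We say that *weak complementarity* holds if (c) never occurs. This is so if at each contact time $\mu_i$ has an atom, or positive upper density, or vanishes only to finite order.

COROLLARY 1. *Assume (A1)–(A4) and weak complementarity. Then for every $T'<T$ each constraint is active at only finitely many times in $[0,T']$, and its multiplier is a finite sum of Dirac measures there. In particular there are no boundary arcs.*

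Proof: If $s_i$ were flat somewhere in $(0,T)$, there would be a first such time, because $s_i(0)>0$. At that time (b) would hold, which contradicts minimality. So all zeros in $(0,T)$ are isolated. □

REMARK. Case (c) cannot be omitted under (A1). Take a problem whose unconstrained solution is $w=0$, and a bound $c\ge0$ with $c(0)>0$ which vanishes on an interval. The distance of the weight from $\Gamma$ is also essential. For constant $\Phi$, $b=u$, $\chi=\frac12(u-1)^2$ and $\varphi=\psi=0$, the problem reduces to a scalar ordinary differential equation with a first order constraint, and boundary arcs with positive multiplier density occur.

## 7. Verification of the complementarity condition.

In radial problems weak complementarity can be read off from the data. Let $\Omega$ be the ball of radius $d$ about $0$. Let $k=1$, let $\Phi$ be the Dirac measure at $0$, and let $c$ be constant. Suppose that $\psi,\chi,b$ do not depend on $(t,x)$.

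For $n\ge2$ the Hessian condition in (A2) fails. However, for radial functions Lemma 4.1 holds with the same proof, the variables $y'$ and the factor $h^{n-1}$ being absent. Hence Theorem 6.3 remains valid for radial stationary points.

THEOREM 7.1. *In this situation let a radial stationary point satisfy (A1) and (A3). Suppose that the time independent optimality system without state constraint has no radial solution with centre value $c$. Then the conclusion of Corollary 1 holds.*

Proof: Suppose that (c) holds at $t^*$. The function $w_t(t^*,\cdot)$ is radial and analytic, and all its iterated Laplacians vanish at $0$. Hence all time derivatives of $w$ vanish at $t^*$, and so do those of the flux $b$. Since $b_u\mathcal U_p\ne0$, the functions $q_j=\partial_t^jp(t^*,\cdot)$, $j\ge1$, have zero Cauchy data on $\Gamma$.

They satisfy $(1-\Delta)q_j=q_{j+1}$ for $x\ne0$. By section 4 and (2.3), $|q_j|\le C^j(2j)!$ outside any given neighbourhood of $0$. Integrating the radial equation $l$ times gives
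$$|q_j(x)|\le\big(C(d-|x|)\big)^{2l}\,\frac{\sup|q_{j+l}|}{(2l)!}.$$
As $l\to\infty$ this shows that all $q_j$ vanish in a shell of fixed width. Repeating the argument, they vanish for all $x\ne0$.

Since $\mu$ is flat at $t^*$, the function $p(t^*,\cdot)$ is smooth at $0$. So $(w,u,p)(t^*)$ solves the time independent unconstrained system with centre value $c$, contrary to the assumption. □

For example, take the radiation law $b=u-w^4$, with $\chi=\frac12(u-u_d)^2$, $\psi=0$ and $c>0$. A time independent unconstrained radial solution with centre value $c$ has $p=0$ and $u=u_d$. Theorem 7.1 therefore applies to every $c>0$ with at most one exception.

## REFERENCES

[1] S. B. Angenent, *Nonlinear analytic semiflows*, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), pp. 91–107.

[2] M. S. Aronna, J. F. Bonnans and A. Kröner, *State-constrained control-affine parabolic problems I: first and second order necessary optimality conditions*, arXiv:1906.00237.

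[3] J. F. Bonnans and A. Hermant, *No-gap second-order optimality conditions for optimal control problems with a single state constraint and control*, Math. Program., 117 (2009), pp. 21–50.

[4] J. F. Bonnans and P. Jaisson, *Optimal control of a parabolic equation with time-dependent state constraints*, SIAM J. Control Optim., 48 (2010), pp. 4550–4571.

[5] J.-M. Bony, *Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires*, Ann. Sci. École Norm. Sup., 14 (1981), pp. 209–246.

[6] E. Casas, M. Mateos and A. Rösch, *New second order sufficient optimality conditions for state constrained parabolic control problems*, arXiv:2401.17621.

[7] J. Chover, P. Ney and S. Wainger, *Functions of probability measures*, J. Analyse Math., 26 (1973), pp. 255–302.

[8] C. Christof, *A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation*, arXiv:2506.12768.

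[9] E. B. Davies, *Heat kernels and spectral theory*, Cambridge University Press, 1989.

[10] E. M. Dyn'kin, *The pseudoanalytic extension*, J. Analyse Math., 60 (1993), pp. 45–70.

[11] H. Goldberg and F. Tröltzsch, *Second order sufficient optimality conditions for a class of nonlinear parabolic boundary control problems*, SIAM J. Control Optim., 31 (1993), pp. 1007–1025.

[12] I. I. Hirschman and D. V. Widder, *The convolution transform*, Princeton University Press, 1955.

[13] L. Hörmander, *The analysis of linear partial differential operators III*, Springer, Berlin, 1985.

[14] D. H. Jacobson, M. M. Lele and J. L. Speyer, *New necessary conditions of optimality for control problems with state-variable inequality constraints*, J. Math. Anal. Appl., 35 (1971), pp. 255–284.

[15] W. B. Jones, O. Njåstad and W. J. Thron, *Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle*, Bull. London Math. Soc., 21 (1989), pp. 113–152.

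[16] H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980), pp. 85–99.

[17] B. Simon, *Orthogonal polynomials on the unit circle, Part 1*, American Mathematical Society, Providence, 2005.

[18] F. Tröltzsch and D. Wachsmuth, *On the switching behavior of sparse optimal controls for the one-dimensional heat equation*, arXiv:1705.03191.
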